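# How often must conformal intervals for longitudinal data be infinite?

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal methods that guarantee the realised coverage of every series in a longitudinal dataset sometimes return an infinitely wide interval. We ask how often this is necessary when $N$ series are exchangeable and their behaviour in time is unrestricted. Suppose that the other series are observed up to and including the current time, and that the test series may be missed at most $m$ times in $T$ steps, with $1\le m<T$. If $(2m-2)(2m-3)\le T-1\le(2m-1)N$, the smallest worst-case expected fraction of infinite intervals, over all randomised methods, is exactly
$$\frac{T-1}{(4m-2)N}.$$
Outside this range we determine it to within $1/(2N)$. For almost sure long-run coverage of at least $1-\alpha$, the exact value is $\max_{0\le k\le N}k(1-\alpha k)/N$ over integers $k$. When $N\ge1/\alpha$, this is about $1/(4\alpha N)$, independence of the series lowers it by at most a factor $(1-\alpha)^2$, and our algorithms also have finite-sample cross-sectional coverage. We further bound the gain from seeing the future of the other series.

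## 1 Introduction

A longitudinal dataset has one time series for each of several groups, such as patients or regions. Prediction intervals for it should cover most groups at each time (cross-sectional coverage) and each group at most times (longitudinal coverage). Exchangeability of the groups gives the first property through split conformal prediction. It does not give the second, because the same few groups may be missed repeatedly.

The TQA-E method of Lin et al. (2022a) controls the long-run miss rate of every series, with no temporal assumptions, by occasionally returning the whole real line. Batra et al. (2023) point out that this happened at up to 4% of time-points in experiments. They propose LPCI, whose intervals are always finite, but whose guarantees are asymptotic and rest on assumptions about the residual process. This leaves open whether infinite intervals are a defect of TQA-E or a cost of its guarantee, and how rare a better method could make them.

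We show that they are a cost of the guarantee, and we compute that cost. In the online protocol used by TQA-E, we give upper and lower bounds at every finite horizon, which coincide over a wide range of parameters. For example, take 100 calibration series and 30 time-points, and require 90% realised coverage on every series. The best possible worst-case frequency of infinite intervals is then exactly $29/1010$. We also find the exact long-run value, and attain it by modifying any finite-width base method. Lower bounds of the same order hold for independent groups and, at a fixed horizon, for stationary mixing panels. Finally, we show how the answer changes when less or more of the calibration series can be seen.

### 1.1 Related work

TQA-E adapts the method of Gibbs and Candès (2021), whose infinite intervals were studied empirically by Zaffran et al. (2022). Its finite-sample cross-sectional guarantee assumes that score ranks have no temporal dependence. LPCI builds instead on the quantile regression approach of Xu and Xie (2022). Lin et al. (2022b) show that distribution-free coverage conditional on a series' history forces infinite expected length for nonatomic laws. That result concerns a different requirement from ours and gives no frequency.

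The closest recent work on panels is by Tu and Giesecke (2026), who replace the infinite interval with the one given by the largest calibration score. Their long-run guarantee assumes that this interval has miss probability bounded below $\alpha$ by a fixed margin, conditionally on the past. We quantify what must be paid without such a condition. We know of no earlier minimax result for the frequency of infinite intervals in a panel.

For a single series, Gui et al. (2026) and Liu (2026) find the cost of pathwise coverage constraints when the data are i.i.d. Srinivas (2025) and Principato and Stoltz (2025) give efficiency limits for adversarial sequences. The latter observe that nothing beats randomising between the empty and full sets in the worst case. The past-only value in Proposition 2.7 is a version of this fact.

Several of our tools are borrowed. The Ramsey reduction to ranks follows Moran et al. (1985) and Correa et al. (2018); see also Gravin et al. (2022). The rounding is systematic sampling (Madow, 1949). Algorithm 2 uses Blackwell's (1956) quadratic potential, in the spirit of constrained online learning (Mannor et al., 2009), and overrides a base method only when necessary, as in Gui et al. (2026). The hard examples use the ranking model of Plackett (1975) and the record model of Yang (1975).

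## 2 Methodology

There are $N\ge2$ groups with observations $(X_t^{(g)},Y_t^{(g)})$, where $Y_t^{(g)}\in\mathbb R$. A panel is *exchangeable* if its law is unchanged by permuting whole groups. Group $N$ is the test group, and the others are calibration groups. We fix $\alpha\in(0,1)$.

At time $t$, a method outputs an interval $C_t$ for $Y_t^{(N)}$. We call $C_t$ *infinite* if it is unbounded. The method is an arbitrary measurable function of an independent random seed, the test group's past, $X_t^{(N)}$, and the calibration data allowed by one of four protocols.

| Protocol | Calibration data visible at time $t$ |
|---|---|
| Past-only | times up to $t-1$ |
| Online | times up to $t$ |
| Look-ahead $\ell\ge1$ | times up to $t+\ell$ |
| Complete | all times up to the horizon $T$ |

The online protocol is the default. It is the one used by Lin et al. (2022a) and, with full feedback, by Tu and Giesecke (2026). The past-only and complete protocols model the longitudinal and cross-sectional studies of Batra et al. (2023), respectively.

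Let $M_T$ be the number of times $t\le T$ with $Y_t^{(N)}\notin C_t$.

**Definition 2.1 (Coverage).** Each property below is required for every exchangeable panel. A method has

- *finite-sample cross-sectional coverage* if $\Pr(Y_t^{(N)}\in C_t)\ge1-\alpha$ for all $t$;
- *miss budget $m$* at horizon $T$ if $M_T\le m$ almost surely;
- *long-run coverage* if $\limsup_T M_T/T\le\alpha$ almost surely.

Long-run coverage is the guarantee of TQA-E. A miss budget ensures that tail coverage, the average coverage of the worst-covered groups, is at least $1-m/T$. Both concern realised misses, and so differ from the conditional coverage in the LPCI theorem.

**Definition 2.2 (Minimax frequency).** Put
$$I_T=\frac1T\sum_{t=1}^T\Pr(C_t\text{ is infinite}).$$
Let $\rho(N,T,m)$ be the infimum of $\sup I_T$ over methods with miss budget $m$. Let $\rho_\infty(N,\alpha)$ be the infimum of $\sup\limsup_T I_T$ over methods with long-run coverage. The suprema are over exchangeable panels.

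### 2.1 Algorithms

Fix a predictor $\hat f$ trained on separate data, and let $S_t^{(g)}=|Y_t^{(g)}-\hat f(X_t^{(g)})|$. A group *leads* at time $t$ if its score is strictly larger than all other scores at that time. Let $W_t$ be the closed interval with centre $\hat f(X_t^{(N)})$ and radius $\max_{g<N}S_t^{(g)}$. It misses exactly when the test group leads.

Both algorithms draw a single uniform variable $U\in[0,1)$. For $Q\ge0$ and $q\in[0,1]$, set
$$B(Q,q)=\lfloor U+Q+q\rfloor-\lfloor U+Q\rfloor .$$
This is a Bernoulli variable with mean $q$. Sums of such variables over adjacent ranges telescope, which turns bounds on expected misses into sure bounds.

**Algorithm 1 (Fixed horizon).** *Require:* integers $1\le m<T$.

1. Set $K=\max\{2m-1,\lceil(T-1)/N\rceil\}$. For $j\ge0$, set
$$q_j=\frac{2m}{K+1}\Big(1-\frac jK\Big)_+,\qquad Q_j=\sum_{i<j}q_i.$$
2. At time $t$, let $j$ be the number of earlier times at which the test group led.
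3. Output $W_t$ if $B(Q_j,q_j)=1$, and $\mathbb R$ otherwise.

When $K=2m-1$, a group that has led $j\le K$ times simply receives an infinite interval with probability $j/(2m-1)$.

Without a horizon we use a recursion with parameter $a>0$, driven by a sequence of groups $w_1,w_2,\dots$. Start from $\lambda_0^g=Q_0^g=0$ and put
$$
\begin{aligned}
q_n^g&=\min\Big\{1,\ a\textstyle\sum_h\lambda_n^h\big/\lambda_n^g\Big\},\\
\lambda_{n+1}^g&=\big(\lambda_n^g+q_n^g\mathbf 1\{w_{n+1}=g\}-a\big)_+,\\
Q_{n+1}^g&=Q_n^g+q_n^g\mathbf 1\{w_{n+1}=g\},
\end{aligned}\tag{1}
$$
with $q_n^g=1$ when $\lambda_n^g=0$. Write $B_n=B(Q_n^N,q_n^N)$.

**Algorithm 2 (Long run).** *Require:* an online base method with finite intervals $D_t$, and a nondecreasing slack $s(t)\ge0$ with $s(t)=o(t)$.

1. At time $t$, let $w_1,\dots,w_n$ be the successive leaders before time $t$. Run (1) with $a=\alpha$.
2. If $M_{t-1}\le\alpha(t-1)+s(t-1)$, output $D_t$.
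3. Otherwise, output the convex hull of $D_t\cup W_t$ if $B_n=1$, and $\mathbb R$ if $B_n=0$.

Algorithm 2 only enlarges the base intervals. It leaves them unchanged as long as the base method's miss count stays at or below $\alpha t+s(t)$.

### 2.2 Theory

Proofs are given in Appendix A. We begin with a fixed horizon.

**Theorem 2.3 (Fixed horizon).** *Consider the online protocol. Let $1\le m<T$, and let $K$ be as in Algorithm 1. Then*
$$
\max_{L}\frac1N\sum_{g=1}^N\Big(1-\frac m{L_g+1}\Big)_+
\ \le\ \rho(N,T,m)\ \le\
1-\frac{2m}{K+1}+\frac{m(T-1)}{NK(K+1)},\tag{2}
$$
*where $L$ ranges over nonnegative integer vectors with sum $T-1$.*

1. *If $T-1$ is a sum of at most $N$ terms, each equal to $2m-2$ or $2m-1$, then*
$$\rho(N,T,m)=\frac{T-1}{(4m-2)N}.$$
*This includes every case with $(2m-2)(2m-3)\le T-1\le(2m-1)N$.*
2. *If $T-1>(2m-1)N$, the two bounds in (2) also coincide.*
3. *In all remaining cases they differ by less than $1/(2N)$.*

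*Algorithm 1 achieves the upper bound. It has finite-sample cross-sectional coverage if $N\ge1/\alpha$.*

For the long run, define
$$\kappa_N(a)=\max_{k\in\{0,\dots,N\}}k(1-ak).$$
We always have $\kappa_N(a)\le1/(4a)$, and $\kappa_N(a)\ge(1-a^2)/(4a)$ when $N\ge1/(2a)$.

**Theorem 2.4 (Long run).** *In the online protocol, $\rho_\infty(N,\alpha)=\kappa_N(\alpha)/N$. For every exchangeable panel and all $t$ and $T$, Algorithm 2 satisfies*
$$
\Pr(C_t\text{ is infinite})\le\frac{\kappa_N(\alpha)}N,\qquad
M_T\le\alpha T+s(T)+\sqrt{T(1+N\alpha^2)}+2,
$$
*where the second bound holds surely. If $N\ge1/\alpha$, then also:*

1. *With split conformal prediction on the current cross-section as its base, Algorithm 2 has finite-sample cross-sectional coverage.*
2. *If both the coverage requirement and the supremum are restricted to panels with i.i.d. groups, the minimax frequency is at least $(1-\alpha)^2/(4\alpha(N-1))$.*

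To see where $\kappa_N$ comes from, let the leader be chosen at random from $k$ groups at each time. Suppose that it always leads by enough to escape any finite interval. Each finite interval for one of these groups then misses with probability at least $1/k$. The group can afford finite intervals only a fraction $\alpha k$ of the time, which leaves $k(1-\alpha k)$ infinite intervals per step.

The difficulty is that a method sees the other responses, and their sizes may reveal who leads. A Ramsey argument removes this information. Theorem 2.3 needs a sharper example, in which leaders are drawn from an urn. Adding one ball to the urn converts the expected number of finite intervals into a lower bound on misses, with no loss.

The next result shows that stationarity and mixing, without a quantitative rate, do not remove the cost at a fixed horizon. Call a panel *regular* if it is exchangeable and each cross-section is a fixed function of the state of a stationary, irreducible, aperiodic Markov chain with finitely many states.

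**Proposition 2.5.** *If an online method has $M_T\le m$ almost surely on every regular panel, where $1\le m<T$, then the supremum of $I_T$ over regular panels is at least $\kappa_N(m/T)/N$.*

Rules that decide deterministically from the past obey a further lower bound. These include TQA-E with its quantile level rounded conservatively.

**Proposition 2.6.** *Suppose that a deterministic online method has long-run coverage and treats calibration groups symmetrically. If data before time $t$ determine whether $C_t$ is infinite, then some exchangeable panel has*
$$\liminf_T I_T\ge\frac1N\sum_{j=1}^N(1-j\alpha)_+ .$$

We finish with the other protocols.

**Proposition 2.7.** *Let $1\le m<T$. Then $\rho(N,T,m)=1-m/T$ in the past-only protocol, and $\rho(N,T,m)=(1-m/T)/N$ in the complete protocol.*

**Theorem 2.8 (Look-ahead).** *Let the look-ahead be $\ell\ge1$, and put $a=\alpha(\ell+1)$. Some method with long-run coverage satisfies*
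$$\Pr(C_t\text{ is infinite})\le\frac{1+\kappa_N(a)}N$$
*at every time and for every exchangeable panel. Conversely, every method with long-run coverage satisfies*
$$
\sup\,\sup_t\Pr(C_t\text{ is infinite})\ge\frac{\kappa_N(a)}N,\qquad
\sup\,\limsup_T I_T\ge\frac{\max\{1-\alpha,\ \kappa_N(ea)\}}N,
$$
*where the outer suprema are over exchangeable panels.*

For $\alpha\le1/2$ and $N\ge1/\alpha$, the long-run minimax frequency is therefore within absolute constant factors of $\big(1+\frac1{\alpha(\ell+1)}\big)/N$.

## 3 Results

We evaluate the formulas at the sizes of earlier experiments. No simulation is involved.

**Setup.** We take $\alpha=0.1$, $m=\lfloor\alpha T\rfloor$ and $N=101$. This matches the 100 calibration series used by Lin et al. (2022a) for their COVID and EEG data. The horizons are the evaluation window and the two series lengths in Batra et al. (2023). Part 1 of Theorem 2.3 applies to each row; for the last, $63=3\cdot10+3\cdot11$.

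*Table 1: Minimax frequency of infinite intervals.*

| $T$ | $m$ | Past-only | Online | Complete |
|---|---|---|---|---|
| 20 | 2 | 90.0% | $19/606\approx3.14\%$ | 0.89% |
| 30 | 3 | 90.0% | $29/1010\approx2.87\%$ | 0.89% |
| 64 | 6 | 90.6% | $63/2222\approx2.84\%$ | 0.90% |

**Baselines.** The long-run online optimum is $2.5/101\approx2.48\%$. By Proposition 2.6, conservatively rounded TQA-E has worst-case frequency at least $4.5/101\approx4.46\%$, whatever its step size. Algorithm 2 with a split conformal base attains the optimum. It also has cross-sectional coverage under arbitrary temporal dependence.

**Discussion.** Most of the saving comes from seeing the current cross-section. With past data alone, additional groups do not improve the worst case at all. These figures are worst-case values and do not predict the frequency on a particular dataset.

Our hard panels depend on the method and may contain very large responses. This is needed only to defeat methods that extrapolate. If a method's finite intervals always lie inside $W_t$, as those of TQA-E do, the lower bounds in Theorems 2.3 and 2.4 hold with residuals in $[0,1]$ (Appendix A.2).

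## 4 Conclusion

Under exchangeability alone, a guarantee on the realised coverage of every series requires infinite intervals. In the online protocol, we found their minimax frequency exactly in the long run and over a wide range of finite horizons. Thus LPCI cannot be given the guarantee of TQA-E while keeping all its intervals finite. It can be given that guarantee with infinite intervals of probability at most $1/(4\alpha N)$ at each time, provided that the current calibration responses are available.

We have not closed the gap in part 3 of Theorem 2.3, or found the exact constant with finite look-ahead. We also count infinite intervals without optimising the finite ones. In particular, Algorithm 1 uses the largest calibration score whenever it is finite.

## A Supplementary Material

### A.1 Conventions and proofs

All lower bounds use constant features, so a panel is an array of responses indexed by *cells* $(g,t)$. Fix a method. Let $C(g,t)$ be its interval at time $t$ when $g$ is the test group and the others are listed in uniformly random order. This order is drawn once and included in the seed. A cell is *visible from* $(g,t)$ if the protocol allows $C(g,t)$ to use its response.

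Any random array becomes exchangeable after a uniform relabelling of its groups. For the relabelled panel,
$$I_T=\frac1{NT}\sum_{g=1}^N\sum_{t=1}^T\Pr(C(g,t)\text{ is infinite}).\tag{3}$$
Each group becomes the test group with positive probability, so an almost sure guarantee applies to every group of the array. By the reverse Fatou lemma, long-run coverage implies
$$\limsup_T\frac1T\sum_{t\le T}\Pr((g,t)\text{ is missed})\le\alpha.\tag{4}$$

We use Ramsey's (1930) theorem: if the $d$-element subsets of an infinite set are given finitely many colours, then some infinite subset has all its $d$-element subsets of one colour.

A *frame* is a finite set of *free* cells, together with fixed responses for all other cells visible from them. For a free cell $c$, let $V(c)$ be the set of free cells visible from $c$.

**Lemma A.1.** *Given finitely many frames and $\eta>0$, there is an infinite set $H\subseteq\mathbb N$ with the following property. For each frame, free cell $c$ and ranking $\sigma$ of $V(c)$, there is a number $\phi_c(\sigma)$ such that, whenever $V(c)$ is filled with distinct elements of $H$ ranked as $\sigma$:*

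1. *$\Pr(C(c)\text{ is finite})\le\phi_c(\sigma)+\eta$;*
2. *$\Pr(z\notin C(c))\ge\phi_c(\sigma)-\eta$ for every $z\in H$ larger than all entries in $V(c)$.*

*The probabilities are over the seed.*

*Proof.* Fix a frame and a cell $c$. Colour each $|V(c)|$-element subset of $\mathbb N$ by the list of integers $\lfloor\Pr(C(c)\text{ is finite})/\eta\rfloor$, with one entry for each ranking in which the subset can be placed on $V(c)$. Apply Ramsey's theorem successively for all frames and cells. This gives an infinite set $H'$ on which each list is constant. Let $\phi_c(\sigma)$ be $\eta$ times the entry for $\sigma$. For entries from $H'$,
$$\phi_c(\sigma)\le\Pr(C(c)\text{ is finite})\le\phi_c(\sigma)+\eta.$$

Now choose $h_1<h_2<\cdots$ in $H'$ inductively. Take $h_j$ so large that
$$\Pr\big(C(c)\text{ is finite and }\sup C(c)\ge h_j\big)\le\eta$$
for every frame, every $c$, and every filling of $V(c)$ from $\{h_1,\dots,h_{j-1}\}$. This is possible because there are finitely many conditions, and each probability tends to zero as $h_j\to\infty$. The set $H=\{h_1,h_2,\dots\}$ has both properties. ∎

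**Lemma A.2.** *Fill the free cells of one of these frames with distinct elements of $H$, at random and independently of the seed. Let $E$ be the event that $c$ exceeds all cells of $V(c)$. If $E$ is independent of the ranking $\sigma$ of $V(c)$, and $\Pr(E)\ge p>0$, then*
$$\Pr(C(c)\text{ is finite})\le p^{-1}\Pr(c\text{ is missed})+2\eta.$$

*Proof.* By Lemma A.1,
$$\Pr(c\text{ is missed})\ge\mathbb E\big[\mathbf 1_E(\phi_c(\sigma)-\eta)_+\big]\ge p\big(\Pr(C(c)\text{ is finite})-2\eta\big).\qquad∎$$

**Proof of Theorem 2.3.**

*Upper bound.* Since $K\ge2m-1$, we have $q_j\in[0,1]$. Also $\sum_{j\ge0}q_j=m$. A miss requires a lead, and each value of the counter $j$ is used at no more than one lead. Hence
$$M_T\le\sum_{j\ge0}B(Q_j,q_j)=\lfloor U+m\rfloor=m.$$
By exchangeability, the test group leads at any given time with probability at most $1/N$. This proves the cross-sectional claim. It also shows that the counter at time $t$ has mean at most $(t-1)/N$. Now
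$$1-q_j\le1-\frac{2m}{K+1}+\frac{2mj}{K(K+1)}.$$
Taking expectations and averaging over $t\le T$ gives the upper bound in (2).

*Lower bound.* Fix $L$ and a method with miss budget $m$. Apply Lemma A.1 with all $NT$ cells free. Split the $NT$ smallest elements of $H$ into $T$ consecutive batches of size $N$. Rankings $\pi_1,\dots,\pi_T$ of the groups then define an array, by assigning batch $t$ according to $\pi_t$.

The ranking of the cells visible from $(g,t)$ is determined by the history $h=(\pi_1,\dots,\pi_{t-1})$ and the ranking $\tau$ obtained by deleting $g$ from $\pi_t$. If $g$ leads at time $t$, its response exceeds all these cells.

For a nonnegative integer vector $R$, define a law $\mu_R$ on rankings. Shuffle a collection containing $R_j$ balls labelled $j$ for each $j$. Rank the groups by first appearance, and put groups with no balls last, in index order. Let $\mu_R^{-j}$ be the law of this ranking after deleting $j$. Deleting the balls labelled $j$ leaves a uniform shuffle that is independent of their positions. Thus, when $R\ne0$, the leader is $j$ with probability $R_j/\sum_iR_i$, and given this, the remaining ranking has law $\mu_R^{-j}$.

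Write $w_t$ for the leader at time $t$, and put $R(t)_j=L_j-\#\{u<t:w_u=j\}$. We compare two laws on arrays.

- Under $P$, the ranking $\pi_t$ has conditional law $\mu_{R(t)}$ given the past. Thus $w_1,\dots,w_{T-1}$ are drawn without replacement from an urn with composition $L$, and $R(T)=0$.
- Under $\Lambda_g$, the leaders $w_1,\dots,w_T$ are drawn without replacement from that urn with one extra ball labelled $g$. Given the leaders, the remaining groups are ranked independently at each time, with law $\mu_{R(t)_+}^{-w_t}$.

We claim that, for all $t\le T$, $h$ and $\tau$,
$$\Lambda_g(h,\ w_t=g,\ \tau)=\frac{L_g+1}{T}\,P(h,\tau).\tag{5}$$
Both sides vanish unless $R(t)\ge0$. If $R(t)\ge0$, both probabilities contain the factor
$$\mu_{R(t)}^{-g}(\tau)\prod_{u<t}\mu_{R(u)}^{-w_u}(\pi_u\text{ with }w_u\text{ deleted}).$$
The other factors are the probability of the prefix $(w_1,\dots,w_{t-1},g)$ for the larger urn, and that of $(w_1,\dots,w_{t-1})$ for the smaller urn. Both prefixes leave the composition $R(t)$, so they have equally many completions. The total numbers of label sequences are
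$$\frac{T!}{(L_g+1)\prod_jL_j!}\qquad\text{and}\qquad\frac{(T-1)!}{\prod_jL_j!}.$$
This proves (5).

The miss budget holds for group $g$ under $\Lambda_g$. Lemma A.1 and (5) therefore give
$$
\begin{aligned}
m&\ge\sum_{t=1}^T\mathbb E_{\Lambda_g}\big[\mathbf 1\{w_t=g\}(\phi_{(g,t)}(h,\tau)-\eta)\big]\\
&=\frac{L_g+1}T\sum_{t=1}^T\mathbb E_P\big[\phi_{(g,t)}(h,\tau)-\eta\big]\\
&\ge\frac{L_g+1}T\sum_{t=1}^T\big[P(C(g,t)\text{ is finite})-2\eta\big].
\end{aligned}
$$
Under $P$, group $g$ thus receives infinite intervals with expected frequency at least $(1-m/(L_g+1))_+-2\eta$. The law $P$ is the same for all $g$. Apply (3) and let $\eta\to0$.

*Comparison of the bounds.* Put $f(x)=(1-m/(x+1))_+$. The upper bound is the value at $x=(T-1)/N$ of the affine function
$$u(x)=1-\frac{2m}{K+1}+\frac{mx}{K(K+1)}.$$
Direct substitution gives $u(K-1)=f(K-1)$ and $u(K)=f(K)$. In part 2 we have $K=\lceil(T-1)/N\rceil$, so we may take every $L_g\in\{K-1,K\}$, and the bounds agree.

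Otherwise $K=2m-1$ and $u(x)=x/(4m-2)$, which also agrees with $f$ at $0$. This gives the equality in part 1. The integer ranges $[k(2m-2),k(2m-1)]$ leave no gaps from $k=\max\{0,2m-3\}$ onwards. The least $k$ whose range contains $T-1$ is $\lceil(T-1)/(2m-1)\rceil\le N$, which gives the stated sufficient condition.

For part 3, give $\lfloor(T-1)/(2m-1)\rfloor$ groups the value $L_g=2m-1$, and assign the remainder to any group. Since $f(2m-1)=1/2$ and $f$ is nondecreasing, the gap is less than $1/(2N)$. ∎

**Lemma A.3.** *For any driving sequence, recursion (1) satisfies $\sum_g(1-q_n^g)\le\kappa_N(a)$. Moreover, for $0\le n'\le n$,*
$$\sum_{j=n'}^{n-1}B_j\mathbf 1\{w_{j+1}=N\}\le a(n-n')+\sqrt{n(1+Na^2)}+1.$$

*Proof.* Let $A=\{g:q_n^g<1\}$ and $k=|A|$. By Cauchy–Schwarz,
$$\sum_{g\in A}q_n^g\ge a\Big(\sum_{g\in A}\lambda_n^g\Big)\Big(\sum_{g\in A}1/\lambda_n^g\Big)\ge ak^2.$$
Hence $\sum_g(1-q_n^g)\le k-ak^2\le\kappa_N(a)$.

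Let $d_j$ be the vector with entries $q_j^g\mathbf 1\{w_{j+1}=g\}-a$. The definition of $q_j^g$ gives $\langle\lambda_j,d_j\rangle\le0$, and $\|d_j\|_2^2\le1+Na^2$. Taking positive parts does not increase the norm, so $\|\lambda_n\|_2^2\le n(1+Na^2)$. Also, (1) gives
$$Q_n^N-Q_{n'}^N\le a(n-n')+\lambda_n^N.$$
The sum in the lemma equals $\lfloor U+Q_n^N\rfloor-\lfloor U+Q_{n'}^N\rfloor$, which is at most $Q_n^N-Q_{n'}^N+1$. ∎

**Proof of Theorem 2.4.**

*Upper bound.* An infinite interval requires $B_n=0$, which has probability $1-q_n^N$ given the data. Recursion (1) treats the groups symmetrically. Exchangeability and Lemma A.3 bound the mean of this probability by $\kappa_N(\alpha)/N$.

Let $t_0\le T$ be the last time at which step 2 supplied the output; it does so at time 1. Then $M_{t_0}\le\alpha t_0+s(T)+1$. Each later miss requires that the test group leads and that $B_n=1$. There are at most $T-t_0$ later leads, so Lemma A.3 gives the bound on $M_T$.

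For part 1, the base radius is the $\lceil(1-\alpha)N\rceil$-th smallest of the $N-1$ calibration scores. This is finite when $N\ge1/\alpha$, and covers with probability at least $1-\alpha$ by exchangeability. Algorithm 2 only enlarges it.

*Lower bound.* Fix $1\le k\le N$. Call the first $k$ groups active, and give the others response zero. We construct the array inductively, with finitely many possible values at each time. At time $t$, apply Lemma A.1 with one frame for each possible past, taking the $k$ active cells at time $t$ as free. Assign $k$ fixed elements of the resulting set to these cells in a fresh uniformly random order.

An active group leads with probability $1/k$, independently of the past and of the ranking of the others. By Lemma A.2 and (4), its expected frequency of infinite intervals has lower limit at least $1-\alpha k-2\eta$. Apply (3), let $\eta\to0$, and maximise over $k$.

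*Independent groups.* Make each group active independently with probability
$$\theta=\frac{1-\alpha}{2\alpha(N-1)}\le\frac12,$$
and let $A$ be the active set. Inactive groups again have response zero. At time $t$, apply Lemma A.1 to all possible active sets and pasts together. Each active group draws its response independently and uniformly from a fixed finite subset of the resulting set. Take this subset so large that a tie has probability at most $\eta$. The subsets do not depend on the realised data, so the groups are i.i.d.

Condition on an active set containing the test group. In the absence of ties the ranking is uniform, so Lemma A.2 gives
$$\Pr(C_t\text{ is finite}\mid A)\le|A|\Pr(Y_t^{(N)}\notin C_t\mid A)+3\eta.$$
Inequality (4) also holds conditionally on $A$, because the guarantee is almost sure. Therefore
$$\liminf_T I_T\ge\mathbb E\big[\mathbf 1\{N\in A\}(1-\alpha|A|)\big]-3\eta=\theta\big(1-\alpha-\alpha(N-1)\theta\big)-3\eta.$$
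Substituting $\theta$ and letting $\eta\to0$ proves part 2. ∎

**Proof of Proposition 2.5.** Fix $1\le k\le N$ and $J>T+1$. Apply Lemma A.1 to the frames with free cells $A\times\{1,\dots,T\}$ and zeros elsewhere, for all sets $A$ of $k$ groups. Take $J$ consecutive batches of $k$ elements of $H$.

Consider a chain with states $(A,j,\pi)$. The groups in $A$ receive batch $j$ in the order $\pi$, and the others receive zero. If $j<J$, the counter increases by one and $A$ is unchanged. If $j=J$, the counter resets to 1 or 2 with equal probabilities, and $A$ is redrawn uniformly. The order $\pi$ is redrawn uniformly at every step. This chain is irreducible, and it is aperiodic because it has cycles of lengths $J$ and $J-1$. Its stationary version gives a regular panel.

A reset occurs within the horizon with probability at most $T/(J-1)$. Condition on there being no reset, on $A$, and on the initial counter. Lemma A.2 applies with $p=1/k$, so an active group has at most $km+2\eta T$ finite intervals in expectation. Thus
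$$I_T\ge\Big(1-\frac T{J-1}\Big)\frac kN\Big(1-\frac{km}T-2\eta\Big)_+.$$
Let $J\to\infty$ and $\eta\to0$, and maximise over $k$. ∎

**Proof of Proposition 2.6.** Build an array recursively. At time $t$, the past determines which groups will have finite intervals. If there are none, set all responses to zero. Otherwise, let $g$ be the first such group. Give the other groups response zero, and give $g$ a response outside its interval.

Whenever group $j$ has a finite interval, one of the groups $1,\dots,j$ is missed. By long-run coverage, these times have upper density at most $j\alpha$. The claim follows from (3). ∎

**Proof of Proposition 2.7.** Consider first a single series with miss budget $m$. Apply Lemma A.1 to its $T$ cells, and fill them with increasing elements of $H$. Lemma A.2 with $p=1$ shows that the expected number of finite intervals is at most $m+2\eta T$.

In the past-only protocol, apply this to the method fed with $N$ identical series. The resulting lower bound $1-m/T$ is attained by using finite intervals only at the first $m$ times.

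In the complete protocol, apply it to one group with all others zero, and use (3). For the upper bound, use as radius the largest calibration score over all times until $m$ misses have occurred, and output $\mathbb R$ afterwards. A miss requires the test group to have a strictly larger maximum score than every other group. This has probability at most $1/N$, and on this event at most $T-m$ intervals are infinite. ∎

**Proof of Theorem 2.8.**

*Upper bound.* Call $g$ the *incumbent* at time $t\ge2$ if its maximum score before $t$ is strictly larger than that of every other group. There is no incumbent at time 1. Call $(g,t)$ a *takeover* if $g$ is not the incumbent and $S_t^{(g)}$ exceeds every score visible from $(g,t)$.

Takeovers are at least $\ell+1$ steps apart. To see this, suppose that $(g,t)$ and $(h,t')$ are distinct takeovers with $t\le t'\le t+\ell$. If $g\ne h$, each cell is visible from the other, so each score exceeds the other. If $g=h$, then $S_t^{(g)}$ exceeds all other groups' scores up to $t+\ell$, so $g$ is the incumbent at $t'$. Both cases are impossible.

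Drive (1), with $a=\alpha(\ell+1)$, by the groups making successive takeovers. At time $t$, let $n$ count the takeovers up to time $t-\ell-1$. These are determined by the scores before $t$. Output $\mathbb R$ if the test group is the incumbent or $B_n=0$. Otherwise, use the largest visible score as radius. There is at most one incumbent, so Lemma A.3 and exchangeability give the probability bound.

A miss at time $t$ is a takeover by the test group with $B_n=1$. By the spacing property, it is takeover number $n+1$. At most $\min\{T,\,1+T/(\ell+1)\}$ takeovers occur by time $T$. Lemma A.3 gives
$$M_T\le\alpha T+a+\sqrt{T(1+Na^2)}+1,$$
which proves long-run coverage.

*Lower bounds.* Use $k$ active groups. Divide time into periods of $b$ live steps followed by $\ell$ idle steps. All responses are zero except those of active groups at live steps. No live cell can see the next period.

We may therefore apply Lemma A.1 period by period, with one frame for each of the finitely many possible pasts. Fill the $kb$ free cells with fixed elements of the resulting set, using a ranking drawn independently for each period. If Lemma A.2 applies to every free cell with the same $p$, then (3) and (4) give
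$$
\liminf_T\frac1T\sum_{\text{live }t\le T}\Pr(C_t\text{ is infinite})
\ge\frac kN\Big(\frac b{b+\ell}-\frac\alpha p-2\eta\Big).\tag{6}
$$
We use three rankings, letting $\eta\to0$ in each case.

First, take $b=1$ and a uniform ranking, so that $p=1/k$. Live steps have density $1/(\ell+1)$. Dividing (6) by this density and maximising over $k$ gives the bound $\kappa_N(a)/N$ for the supremum over $t$.

Second, take $k=1$ and increasing responses, so that $p=1$. Letting $b\to\infty$ gives $(1-\alpha)/N$.

Third, put $\gamma=\ell/(\ell+1)$. Give each free cell at step $t$ of the period an independent exponential clock of rate $\gamma^{-t}$, and give larger responses to earlier clocks. By memorylessness, the minimum of independent exponentials is independent of their ranking. Hence the event that $c$ exceeds all of $V(c)$ is independent of the ranking of $V(c)$. For a cell at step $t$, its probability is at least
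$$\frac{\gamma^{-t}}{k\sum_{u\le t+\ell}\gamma^{-u}}\ge\frac{\gamma^\ell(1-\gamma)}k\ge\frac1{e(\ell+1)k}.$$
Letting $b\to\infty$ in (6) and maximising over $k$ gives $\kappa_N(ea)/N$. ∎

### A.2 Bounded residuals

Suppose that an online method's finite intervals always lie inside $W_t$. Shift the responses so that $\hat f=0$ at the constant feature. In Lemma A.1, apply Ramsey's theorem to $\{1-1/j:j\ge2\}$ in place of $\mathbb N$, and take $H=H'$.

In the frames used for Theorems 2.3 and 2.4, a free cell that exceeds all of $V(c)$ leads its cross-section. It therefore lies outside every finite interval, and property 2 of the lemma holds without the thinning step. The rest of both lower-bound proofs is unchanged, and all residuals lie in $[0,1]$.
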